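\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,bm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\be}{\bm{\beta}}
\newcommand{\et}{\bm{\eta}}
\newcommand{\sg}{\bm{\sigma}}
\newcommand{\bl}{\bm{\ell}}
\newcommand{\bt}{\bm{\theta}}
\newcommand{\bpsi}{\bm{\psi}}
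\newcommand{\Pn}{\widehat P_n}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newcommand{\fin}{\hspace*{\fill}$\blacksquare$\medskip}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}

\title{Censored expectile regression identifies the mean beyond the end of follow-up, except in location-scale models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Every expectile depends on the whole upper tail of the response, and a survival study of finite duration never observes that tail. We determine exactly when linear expectile regression is nevertheless possible. The conditional expectiles are assumed linear at the levels where they stay below the end of follow-up. The covariates are bounded, the follow-up may be arbitrarily short, and no form is imposed on the conditional mean. We prove that the censored data identify these expectiles and the entire conditional mean function if and only if the model is not of location-scale type at those levels. An equivalent condition is that one of the expectile hyperplanes is not a quantile hyperplane. Under this same condition and independent censoring, we construct $n^{1/2}$-consistent and asymptotically normal estimators of the expectile coefficients, the least squares coefficients and the unrestricted mean. Their adaptive LASSO version has the oracle properties. A lower bound quantifies the loss of information near location-scale models.

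\medskip
\noindent\textbf{Keywords}: right-censoring; expectile; limited follow-up; identification; adaptive LASSO; asymptotic normality.

\noindent\textbf{MSC 2020 Subject Classification}: 62N01, 62N02, 62G20, 62J07.
\end{abstract}

\section{Introduction}

Most survival studies stop while some subjects are still alive. The law of the failure time is then observed only up to the end of follow-up, which restricts the parameters that can be estimated. The Kaplan--Meier mean is consistent when the support of the censoring time covers that of the failure time \citep{SW93}. In the accelerated failure time (AFT) model with independent errors, the slopes can be estimated without this condition \citep{Ts90}, but \citet{BJ79} already pointed out the difficulty with the intercept. \citet{DN15} proved that the intercept, and hence the mean, can be estimated consistently if a relevant covariate is unbounded. In that case every part of the error distribution is observed for some subjects. Censored quantile regression avoids the difficulty, because a quantile located before the end of follow-up does not depend on what happens afterwards. \citet{Po86} uses this fact at one level, while \citet{Po03} and \citet{PH08} assume linear quantiles over a range of levels. For the same reason, these models do not determine the mean.

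The expectile regression of \citet{NP87} has a convex differentiable loss and contains mean regression as a special case. \citet{Se21} adapted it to right-censored data by inverse probability weighting. \citet{Ci24}, which is our starting point, studies the expectile estimator with Kaplan--Meier weights and its adaptive LASSO version in the AFT model; see \citet{Ci25} for massive data. \citet{CW25} impute the censored responses from expectiles fitted on a grid of levels. Weighting recovers the expectile loss only if every possible failure time has a positive probability of being observed. This fails in a study of finite duration. It fails, for instance, for the Gumbel errors and uniform censoring times simulated in \citet{Ci24}. Restricting attention to a low level does not help, since moving the unobserved failures further to the right increases every expectile.

One might conclude that expectile regression is impossible under limited follow-up. We show that the opposite is true, apart from one explicit family of exceptions. We make the expectile counterpart of the assumption of \citet{PH08}: the expectiles are linear at the levels that lie within the follow-up. The unobserved tail acts on all these levels through a single function, the conditional mean. A wrong mean bends the expectile hyperplanes, unless they have a very special arrangement.

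There are three main results. The first is a necessary and sufficient condition for identification, under any conditionally independent censoring: the conditional mean function is identified if and only if the model is not of location-scale type at the levels within the follow-up (Theorem~\ref{th1}). It is known that expectiles are quantiles in location-scale models \citep{Jo94,YT96}. We find that this coincidence is precisely what destroys identification. The second result is that identification always comes with the parametric rate: under independent censoring, one estimator of the mean is $n^{1/2}$-consistent and asymptotically normal at every identified law (Theorem~\ref{th2}). It needs no smoothing and no additional rank condition. The third is that a linear correction of the loss of \citet{Ci24} gives valid estimation and variable selection under limited follow-up (Theorem~\ref{th3}). In contrast with \citet{DN15}, the covariates are bounded, the errors are not identically distributed, the upper tail is observed for no subject, and we obtain a limit distribution.

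The identification proof borrows two ideas from geometry. Its recursion between power sums of slopes comes from proofs of the converse of Abel's theorem \citep{Gr76,Wo84,HP99}. Its second step is a form of the classical fact that a doubly ruled surface is a quadric. The estimator uses the indicator instruments of \citet{DL04}, and its analysis follows the schemes of \citet{PP89} and \citet{Zo06}.

Section~\ref{s2} sets out the model. Section~\ref{s3} states the results, and Section~\ref{s4} gives explicit examples and the lower bound. All proofs are in Section~\ref{s5}.

\section{Model and assumptions}\label{s2}

Vectors are columns and are written in boldface. We write $\|\cdot\|$ for Euclidean, Hilbert and operator norms, $t_+=\max(t,0)$, and $\R\sg$ for the set of multiples of a vector $\sg$.

Let $T$ and $C$ be the logarithms of the failure and censoring times; any other increasing transformation onto $\R$ could be used. Let $\X=(1,\mathbf Z^\top)^\top\in\R^p$, with $p\ge2$ fixed, and let $B\in\R$ be the end of follow-up. We observe $n$ independent copies of
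\[
(Y,\delta,\X),\qquad Y=\min(T,C),\qquad \delta=\ind_{T\le C}.
\]
Put $T_B=\min(T,B)$ and
\[
F(y|\x)=\PP[T\le y\mid \X=\x],\qquad \mu(\x)=\E[T\mid\X=\x],
\]
\[
L(y|\x)=\E[(y-T)_+\mid\X=\x]=\int_{-\infty}^yF(t|\x)\,dt .
\]
\begin{description}
\item[(A1)] The support of $\mathbf Z$ is a compact convex subset of $\R^{p-1}$ with nonempty interior. We denote the support of $\X$ by $\cX$. Balls and open sets in $\cX$ are understood within the hyperplane $\{x_1=1\}$.
\item[(A2)] The function $F$ is continuous on $(-\infty,B]\times\cX$, with values in $(0,1)$. The functions $\mu$ and $L(B|\cdot)$ are finite and continuous on $\cX$.
\item[(A3)] Given $\X$, the variables $C$ and $T$ are independent. Moreover $C\le B$, and $\PP[C>y\mid\X]>0$ almost surely for every $y<B$.
\end{description}
Under these assumptions, the law of $(Y,\delta,\X)$ determines $F$ and $L$ on $(-\infty,B]\times\cX$, by the product-limit formula and continuity. It is not affected by the way the remaining mass $1-F(B|\x)>0$ is spread beyond $B$.

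For $\tau\in(0,1)$, the expectile loss is $\rho_\tau(t)=|\tau-\ind_{t<0}|\,t^2$. The conditional expectile $e_\tau(\x)$ is the solution $y$ of $\tau\E[(T-y)_+\mid\X=\x]=(1-\tau)L(y|\x)$. Since $\E[(T-y)_+\mid\X=\x]=\mu(\x)-y+L(y|\x)$, this equation reads
\begin{equation}\label{basic}
y+u\,L(y|\x)=\mu(\x),\qquad\text{where } u=\frac1\tau-2\in(-1,\infty).
\end{equation}
Its left side is strictly increasing in $y$. Throughout, $u$ and $\tau$ are related as in \eqref{basic}.

We call the level $\tau$ \emph{visible} if $e_\tau(\x)<B$ for all $\x\in\cX$. By \eqref{basic}, the visible levels form the interval $(0,\tau_B)$, where
\[
\tau_B=\frac1{2+u_B}\in(0,1),\qquad u_B=\max_{\x\in\cX}\frac{\mu(\x)-B}{L(B|\x)} .
\]
The number $\tau_B$ is unknown and may be arbitrarily small. Our regression assumption is the following.
\begin{description}
\item[(A4)] For each visible level $\tau$ there is $\be(\tau)\in\R^p$ such that $e_\tau(\x)=\x^\top\be(\tau)$ on $\cX$.
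\end{description}
This is weaker than linearity at all levels. When $\tau_B<1/2$, it does not require $\mu$ to be linear.

We say that the law is of \emph{location-scale type} if there are $\ba,\sg\in\R^p$ such that
\begin{equation}\label{ls}
\mu(\x)=\x^\top\ba\ \text{ on }\cX,\qquad \be(\tau)-\ba\in\R\sg\ \text{ for all }\tau<\tau_B .
\end{equation}
The standard example is $T=\X^\top\ba+(\X^\top\sg)\varepsilon$, where $\X^\top\sg>0$ and $\varepsilon$ is centered and independent of $\X$. The AFT model with independent errors corresponds to $\sg=(1,0,\dots,0)^\top$.

The last assumption is used for estimation only.
\begin{description}
\item[(A5)] The variable $C$ is independent of $(T,\X)$. Its law has an atom at $B$ and no other atom. Moreover $\E[T_B^2]<\infty$.
\end{description}
Independence between $C$ and $\X$ is also assumed by \citet{Se21} and \citet{Ci24}. The atom says that a positive fraction of the subjects can be followed until $B$. It can be obtained by choosing $B$ slightly before the end of the study and replacing $C$ by $\min(C,B)$. The upper tail of $T$ needs only a first moment.

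\section{Identification, estimators and asymptotic behavior}\label{s3}

Two laws of $(T,C,\X)$ satisfying (A1)--(A4) are \emph{equivalent} if they give the same law to $(Y,\delta,\X)$. A parameter is \emph{identified} at a law if it takes the same value at all equivalent laws.

\begin{theorem}\label{th1}
Under (A1)--(A4), the following statements are equivalent:
\begin{enumerate}
\item[(i)] the function $\mu$ is identified;
\item[(ii)] the function $e_\tau$ is identified for every visible $\tau$;
\item[(iii)] for some visible $\tau$, the probability $F(\x^\top\be(\tau)|\x)$ is not constant in $\x$;
\item[(iv)] the law is not of location-scale type.
\end{enumerate}
If instead \eqref{ls} holds, then no $e_\tau$, $0<\tau<1$, is identified. The conditional mean of every equivalent law is then $\x^\top(\ba+\lambda\sg)$ for some $\lambda\in\R$, and every $\lambda\ge0$ occurs.
\end{theorem}

In the exceptional case, the coefficient $a_j$ is therefore identified exactly when $\sigma_j=0$. The AFT model with independent errors loses only its intercept. In a heteroscedastic location-scale model, the effect on the mean of every covariate that acts on the scale is lost too.

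Theorem~\ref{th1} also settles the classical model in which all expectiles are linear.

\begin{corollary}\label{cor}
Consider the class of laws that satisfy (A1)--(A3) and have linear expectiles at all levels. Within this class, $\mu$ fails to be identified if and only if
\[
F(y|\x)=F_0\Big(\frac{y-\x^\top\ba}{\x^\top\sg}\Big)\qquad\text{for all } y<B,\ \x\in\cX,
\]
for some function $F_0$ and some $\ba,\sg$ with $\x^\top\sg>0$ on $\cX$.
\end{corollary}

\begin{remark}
Linearity at one level $\tau$ is of no use by itself. If $\x^\top\bb>e_\tau(\x)$ on $\cX$, one can stretch the tail beyond $B$, separately for each $\x$, until the $\tau$-expectile equals $\x^\top\bb$. Every vector of slopes is thus compatible with the data. The information comes from comparing levels. As in any extrapolation, part of the assumption cannot be checked: the data can show that some function $\mu$ makes the solutions of \eqref{basic} linear, and (A4) asserts that the true mean is such a function.
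\end{remark}

We turn to estimation. The indicator $\delta^B=\ind_{T_B\le C}=\max(\delta,\ind_{Y=B})$ is observed. Let $G(t)=\PP[C\ge t]$ and let $\wh G_n$ be its left-continuous Kaplan--Meier estimator. For a function $f$ of $(T_B,\X)$, put
\[
Pf=\E[f(T_B,\X)],\qquad \Pn f=\frac1n\sum_{i=1}^n\frac{\delta_i^B}{\wh G_n(Y_i)}f(Y_i,\X_i).
\]
Under (A2) and (A5) we have $\PP[Y=B]>0$, so two standard results apply. First, $\sup_{t\le B}|\wh G_n(t)-G(t)|=O_\PP(n^{-1/2})$ \citep{BC74}. Second, if $Pf^2<\infty$, then \citep{St96}
\begin{equation}\label{km}
(\Pn-P)f=\frac1n\sum_{i=1}^nI_i(f)+o_\PP(n^{-1/2}),
\end{equation}
where the $I_i(f)$ are independent copies of the centered, square integrable variable
\[
I(f)=\frac{\delta^Bf(Y,\X)}{G(Y)}-Pf+\int_{(-\infty,B)}\frac{P[f\ind_{T_B>t}]}{\PP[Y\ge t]}\,dM(t).
\]
Here $M(t)=(1-\delta)\ind_{Y\le t}+\log G(\min(Y,t))$ is the censoring martingale.

The unobserved tail enters the estimating equations only through the $p$-vector
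\[
\et^0=\E[\X(T-B)_+].
\]
To see this, define the scaled expectile residual
\[
r_\tau(\bb)=(\X^\top\bb-T_B)+u\,(\X^\top\bb-T_B)_+ ,
\]
so that the gradient of $\rho_\tau(T_B-\X^\top\bb)$ in $\bb$ is $2\tau\X r_\tau(\bb)$. By \eqref{basic},
\begin{equation}\label{mom}
\E[r_\tau(\be(\tau))\mid\X]=\E[(T-B)_+\mid\X]\qquad\text{for every visible }\tau .
\end{equation}
In particular $P[\X r_\tau(\be(\tau))]=\et^0$. For a candidate value $\et$, we therefore solve the convex problem
\begin{equation}\label{tilt}
\wh\bb_\tau(\et)=\argmin_{\bb\in\R^p}\big\{\Pn\rho_\tau(T_B-\X^\top\bb)-2\tau\,\et^\top\bb\big\}.
\end{equation}

The right side of \eqref{mom} does not depend on $\tau$, and we choose $\et$ so that the fitted residuals have the same property. Fix a bounded box $S\subset\R^{p-1}$ whose interior contains the support of $\mathbf Z$. Let $\phi(\X)\in L^2(S)$ be the function $\mathbf s\mapsto\ind_{\mathbf Z\le\mathbf s}$, the inequality being coordinatewise. With $\tau_n=1/\log n$, put
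\[
\wh h_\tau(\et)=\Pn\big[\phi(\X)\,r_\tau(\wh\bb_\tau(\et))\big],\qquad
\wh w_\tau(\et)=\min\Big\{1,\ \min_{\tau_n\le t\le\tau,\ \x\in\cX}\big(B-\x^\top\wh\bb_t(\et)\big)_+\Big\},
\]
and $\wh w_\tau=0$ for $\tau<\tau_n$. These weights discard all levels from the first one whose fitted hyperplane reaches $B$. Let $K_\tau=1/(\tau(1-\tau))$ and $\nu(d\tau)=e^{-K_\tau}d\tau$ on $(0,1)$. The criterion is
\[
Q_n(\et)=\iint \wh w_\tau(\et)^4\,\wh w_{\tau'}(\et)^4\,\big\|\wh h_\tau(\et)-\wh h_{\tau'}(\et)\big\|^2\,\nu(d\tau)\,\nu(d\tau').
\]
Let $R_n$ be the smallest norm of a vector $\et$ with $\eta_1\ge0$ and $Q_n(\et)\le n^{-1/2}$. We define $\wh\et_n$ as a minimizer of $Q_n$ over $\{\eta_1\ge0,\ \|\et\|\le R_n+1\}$. If no such vector exists, or if $\Pn[\X\X^\top]$ is singular, all estimators are set to zero. The estimators of the coefficients and of $\E[T]$ are
\[
\wt\be_n(\tau)=\wh\bb_\tau(\wh\et_n),\qquad \wh\mu_n=\Pn T_B+\wh\eta_{n,1}.
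\]
We write $\be(1/2)=\E[\X\X^\top]^{-1}\E[\X T]$, whether or not $1/2$ is visible. For $\tau<\tau_B$ or $\tau=1/2$, let
\[
r^0_\tau=r_\tau(\be(\tau)),\qquad k_\tau(\x)=1+uF(\x^\top\be(\tau)|\x),\qquad \bJ_\tau=\E[k_\tau(\X)\X\X^\top].
\]

\begin{theorem}\label{th2}
Assume (A1)--(A5) and that the law is not of location-scale type. Let $\bpsi$ be the square integrable function of $(T_B,\X)$ given in \eqref{psi}. Then:
\begin{enumerate}
\item[(i)] $\wh\et_n-\et^0=(\Pn-P)\bpsi+o_\PP(n^{-1/2})$;
\item[(ii)] $n^{1/2}(\wh\mu_n-\E[T])$ converges in law to $\mathcal N\big(0,\mathrm{Var}\,I(T_B+\psi_1)\big)$;
\item[(iii)] for $\tau<\tau_B$ and for $\tau=1/2$, the vector $n^{1/2}(\wt\be_n(\tau)-\be(\tau))$ converges in law to $\mathcal N(\mathbf 0,\bJ_\tau^{-1}\bV_\tau\bJ_\tau^{-1})$, where $\bV_\tau=\mathrm{Var}\,I(\bpsi-\X r^0_\tau)$.
\end{enumerate}
\end{theorem}

The exclusion of location-scale laws cannot be removed. By Theorem~\ref{th1}, no estimator of $\E[T]$ is consistent at all the laws equivalent to such a law.

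For variable selection, fix $\tau<\tau_B$ or $\tau=1/2$, and let $\cA=\{j:\beta_j(\tau)\ne0\}$. Given $\gamma>0$ and $\lambda_n>0$, put $\wh\omega_{n,j}=|\wt\beta_{n,j}(\tau)|^{-\gamma}$ and
\[
\wh\be_n=\argmin_{\bb\in\R^p}\Big\{\sum_{i=1}^n\frac{\delta^B_i}{\wh G_n(Y_i)}\rho_\tau(Y_i-\X_i^\top\bb)-2n\tau\,\wh\et_n^\top\bb+\lambda_n\sum_{j=1}^p\wh\omega_{n,j}|b_j|\Big\}.
\]
This differs from the penalized estimator of \citet{Ci24} in two ways: the subjects who reach $B$ are kept, and the linear term accounts for their remaining lifetime. A subscript $\cA$ denotes a subvector or a principal submatrix.

\begin{theorem}\label{th3}
Under the assumptions of Theorem~\ref{th2}, suppose that $n^{-1/2}\lambda_n\to0$ and $n^{(\gamma-1)/2}\lambda_n\to\infty$. Then:
\begin{enumerate}
\item[(i)] $\PP\big[\{j:\wh\beta_{n,j}\neq0\}=\cA\big]\to1$;
\item[(ii)] $n^{1/2}(\wh\be_n-\be(\tau))_\cA$ converges in law to $\mathcal N\big(\mathbf 0,(\bJ_{\tau,\cA})^{-1}\bV_{\tau,\cA}(\bJ_{\tau,\cA})^{-1}\big)$.
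\end{enumerate}
\end{theorem}

With $\tau=1/2$, this selects the variables of the best linear predictor of $T$, even if every conditional mean lies beyond the end of follow-up.

\begin{remark}
Suppose that the potential censoring time is recorded for every subject, as in administrative censoring, and that $\PP[C=B\mid\X]>0$. Under (A3), the subjects with $C=B$ form a sample with the same $F$ and the same support $\cX$. Theorems~\ref{th2} and~\ref{th3} apply to this subsample. The visible $\be(\tau)$ are then estimated at the parametric rate however $C$ depends on $\X$.
\end{remark}

\section{Examples and a lower bound}\label{s4}

\subsection{Laws with an identified mean}

Take $\bb\in\R^p$ and any continuous function $\mu\ge B+2$ such that $e^{B-\x^\top\bb}(\mu(\x)-B-1)<1$ on $\cX$. Set
\[
F(y|\x)=e^{y-\x^\top\bb}\big(\mu(\x)-y-1\big),\qquad y\le B .
\]
This function increases in $y$, and $L(y|\x)=e^{y-\x^\top\bb}(\mu(\x)-y)$. Since $\mu(\x)-B+L(B|\x)>0$, an exponential tail can be attached beyond $B$ so that the mean is $\mu(\x)$. By \eqref{basic}, the visible expectiles are
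\[
e_\tau(\x)=\x^\top\bb+\log\frac{\tau}{1-2\tau}.
\]
They are parallel hyperplanes, as in the AFT model, although $\mu$ may be nonlinear and even nowhere differentiable. By Theorem~\ref{th1}, $\mu$ is identified unless $\mu(\x)-\x^\top\bb$ is constant.

There are also identified laws with linear expectiles at all levels. Start from a standard normal $T$ independent of $\X$. Add $\epsilon f(\tau)x_2$ to its expectiles, where $f\not\equiv0$ is smooth with compact support in $(0,\min(\tau_B,1/2))$, and define $L$ by \eqref{basic} with $\mu=0$. This changes $L(\cdot|\x)$ on a compact interval only, by $O(\epsilon)$ in the $C^2$ norm. For small $\epsilon\neq0$ the new function is still convex, so it defines a law, and this law violates \eqref{ls}.

\subsection{Laws close to the location-scale case}

Theorem~\ref{th2} concerns a fixed law. The next example shows that the accuracy of every method deteriorates near the exceptional laws. Choose units such that $B=-4$ and $|x_2|\le1$ on $\cX$. For $\Delta\in(0,1]$ and $\lambda\in[0,1]$, consider the law $P_{\Delta,\lambda}$ with
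\begin{equation}\label{ex}
\mu(\x)=\lambda+\Delta x_2,\qquad L(y|\x)=-ye^y+\Delta x_2\,\vartheta_\lambda(y),\qquad \vartheta_\lambda(y)=\frac{-ye^y}{\lambda-y},\qquad y\le B,
\end{equation}
and an exponential tail beyond $B$. The law of $(\X,C)$ is fixed and satisfies (A1) and (A3). The value $\Delta=0$ would give a law of location-scale type.

\begin{proposition}\label{pr}
Each $P_{\Delta,\lambda}$ satisfies (A2) and (A4) and is not of location-scale type. For every $n$, every $\Delta\in(0,1]$ and every estimator $\check\mu_n$, there is $\lambda\in[0,1]$ such that, under $P_{\Delta,\lambda}$,
\[
\PP\Big[|\check\mu_n-\E[T]|\ge\tfrac12\min\big\{1,\Delta^{-1}n^{-1/2}\big\}\Big]\ge\tfrac25 .
\]
\end{proposition}

In this family, at least of order $\Delta^{-2}$ observations are needed before the mean can be located. We make no claim that the estimator of Section~\ref{s3} is efficient, and we have not studied its finite-sample behavior numerically.

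\section{Proofs}\label{s5}

Until the end of the proof of Corollary~\ref{cor}, levels are indexed by $u$, and we write $\be(u)$ and $k_u$.

A \emph{linear system} is a triple $(u_*,\bb,m)$, with $u_*\ge-1$, $\bb:(u_*,\infty)\to\R^p$ and $m:\cX\to\R$, such that $\sup_{u,\x}\x^\top\bb(u)=B$ and
\begin{equation}\label{sys}
\x^\top\bb(u)<B,\qquad \x^\top\bb(u)+uL(\x^\top\bb(u)|\x)=m(\x)\qquad\text{for all }u>u_*,\ \x\in\cX .
\end{equation}
This notion involves only the observable part of the law. Under (A4), $(u_B,\be,\mu)$ is a linear system.

In any linear system, $m$ is continuous. By the implicit function theorem, and because $\cX$ spans $\R^p$, the map $\bb$ is $C^1$, with
\begin{equation}\label{der}
\big\{1+uF(\x^\top\bb(u)|\x)\big\}\,\x^\top\bb'(u)=-L(\x^\top\bb(u)|\x).
\end{equation}
Thus $\x^\top\bb'(u)<0$. As $u\to\infty$ we have $\x^\top\bb(u)\to-\infty$, since a finite limit would contradict \eqref{sys}. The convergence is uniform on $\cX$ by monotonicity and compactness. As $u\downarrow u_*$, the vector $\bb(u)$ has a limit $\bb_*$, and $\max_\x\x^\top\bb_*=B$. Hence, for $y<\x^\top\bb_*$, the equation $\x^\top\bb(u)=y$ has exactly one solution, namely
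\begin{equation}\label{lev}
u(\x,y)=\frac{m(\x)-y}{L(y|\x)} .
\end{equation}
The implicit function theorem, applied to $\x^\top\bb(u)=y$, shows that $u(\x,y)$ is jointly $C^1$ for interior $\x$.

\begin{lemma}\label{l1}
Under (A1), (A2) and (A4), the law is of location-scale type if and only if $F(\x^\top\be(u)|\x)$ is constant in $\x$ for every $u>u_B$. In that case the sign of $\sg$ can be chosen so that $\x^\top\sg>0$ on $\cX$, and $L(\x^\top\be(u)|\x)=c(u)\,\x^\top\sg$ for a positive function $c$.
\end{lemma}

\noindent\textbf{Proof.} Let $\mu(\x)=\x^\top\ba$ and $\be(u)=\ba-s(u)\sg$. By \eqref{der}, $s'(u)\,\x^\top\sg>0$, so we may assume $\x^\top\sg>0$. For $u\ne0$, \eqref{sys} gives $L(\x^\top\be(u)|\x)=c(u)\x^\top\sg$ with $c(u)=s(u)/u$. Then \eqref{der} gives $k_u=c(u)/s'(u)$, so $F(\x^\top\be(u)|\x)$ is constant in $\x$. Both conclusions extend to $u=0$ by continuity.

Conversely, suppose that $F(\x^\top\be(u)|\x)=F_u$, so that $k_u$ is also constant in $\x$. By \eqref{der}, $L(\x^\top\be(u)|\x)=\x^\top\bl(u)$ with $\bl(u)=-k_u\be'(u)$. By \eqref{sys}, $\mu(\x)=\x^\top\ba$, where $\ba=\be(u)+u\bl(u)$ does not depend on $u$. Differentiating $L(\x^\top\be(u)|\x)$ in $u$ gives $\bl'=F_u\be'=-(F_u/k_u)\bl$. Hence $\bl$ has a fixed direction, which proves \eqref{ls}. \fin

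The next lemma is the core of the paper.

\begin{lemma}\label{l2}
Assume (A1) and (A2). Let $(u_*,\bb,m)$ and $(\wt u_*,\wt\bb,\wt m)$ be linear systems with $m\not\equiv\wt m$. Then there are $\ba,\wt\ba$ such that $m(\x)=\x^\top\ba$ and $\wt m(\x)=\x^\top\wt\ba$ on $\cX$, and $\bb(u)-\ba\in\R(\wt\ba-\ba)$ for all $u>u_*$.
\end{lemma}

\noindent\textbf{Proof.} We denote the levels of the second system by $v$. Let $N\subset\cX$ be an open ball on which $\wt m-m$ does not vanish.

\medskip
\emph{Step 1: $m$ and $\wt m$ are linear on $N$.} Choose $y_0$ smaller than $\x^\top\bb_*$, $\x^\top\wt\bb_*$, $m(\x)$ and $\wt m(\x)$ for all $\x\in\cX$. Consider an open segment $\x=\x_0+t\bm\xi$ in $N$. For $y<y_0$, formula \eqref{lev} defines positive $C^1$ functions $u(t,y)$ and $v(t,y)$. We regard $m$ and $\wt m$ as functions of $t$. By \eqref{lev},
\[
\frac uv=\frac{m-y}{\wt m-y},\qquad\text{that is,}\qquad v\,m-u\,\wt m=(v-u)\,y .
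\]
Since $m\neq\wt m$, the ratio $u/v$ is injective in $y$. The second equation, written at two values of $y$, is therefore a nonsingular system for $(m,\wt m)$ with $C^1$ coefficients. So $m$ and $\wt m$ are $C^1$ in $t$.

Let $w(u)=\bm\xi^\top\bb(u)$ and $\wt w(v)=\bm\xi^\top\wt\bb(v)$ be the slopes along the segment. Differentiating $\x^\top\bb(u(t,y))=y$ gives $\partial_tu=-w(u)\partial_yu$, and likewise $\partial_tv=-\wt w(v)\partial_yv$. Fix $s_0>\max(0,u_*,\wt u_*)$ and define, for integers $k\ge0$,
\[
\Phi_k(t,y)=\int_{s_0}^{u(t,y)}w(s)^k\frac{ds}s-\int_{s_0}^{v(t,y)}\wt w(s)^k\frac{ds}s,\qquad
M_k=\partial_y\Phi_k=w(u)^k\frac{\partial_yu}u-\wt w(v)^k\frac{\partial_yv}v .
\]
Each $\Phi_k$ is $C^1$, and
\begin{equation}\label{rec}
\Phi_0=\log(m-y)-\log(\wt m-y),\qquad M_{k+1}=\partial_y\Phi_{k+1}=-\partial_t\Phi_k .
\end{equation}
The matrix $(M_{i+j})_{0\le i,j\le2}$ is a difference of two matrices of rank at most one, so its determinant vanishes:
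\begin{equation}\label{han}
M_2^3=M_0M_2M_4+2M_1M_2M_3-M_0M_3^2-M_1^2M_4 .
\end{equation}

We claim that $\Phi_k(t,\cdot)$ is a linear combination of the functions
\begin{equation}\label{basis}
y^j,\qquad y^j\log(m(t)-y),\qquad y^j\log(\wt m(t)-y),\qquad 0\le j\le k,
\end{equation}
with coefficients that are $C^1$ in $t$. For fixed $t$ these functions are linearly independent. Indeed, analytic continuation in $y$ around one of the distinct points $m(t)$, $\wt m(t)$ adds $2\pi i$ to one logarithm and leaves the other unchanged.

The claim holds for $k=0$. If it holds for $k$, then $\partial_t\Phi_k$ is a combination of the functions \eqref{basis} and of $y^j/(m-y)$ and $y^j/(\wt m-y)$, $j\le k$. Integrating \eqref{rec} in $y$ shows that $\Phi_{k+1}(t,\cdot)$ has the required form for each $t$. It remains to check that its coefficients are $C^1$ near a given $t_0$. By linear independence, we can choose $3(k+2)$ points $y_l<y_0$ at which the matrix of values of the basis functions is invertible for $t=t_0$. This matrix and the values $\Phi_{k+1}(t,y_l)$ are $C^1$ in $t$, so Cramer's rule proves the claim.

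For $k=1$, \eqref{rec} gives $\Phi_1=m'\log(m-y)-\wt m'\log(\wt m-y)$ plus a function of $t$ alone. By the claim, $m'$ and $\wt m'$ are $C^1$. Now fix $t$. The functions $M_0$ and $M_1$ are rational in $y$. The functions $M_2$, $M_3$ and $M_4$ are affine in the two logarithms, with coefficients rational in $y$, and
\[
M_2=-m''\log(m-y)+\wt m''\log(\wt m-y)+\text{a rational function of }y .
\]
Continue the identity \eqref{han} analytically $j$ times around $y=m(t)$, without encircling $\wt m(t)$, and return to a fixed $y<y_0$. The right side becomes a polynomial in $j$ of degree at most two. The left side becomes a polynomial in which the coefficient of $j^3$ is $(-2\pi i\,m''(t))^3$. They agree for all integers $j$, so $m''(t)=0$. In the same way $\wt m''(t)=0$. The segment was arbitrary, so $m(\x)=\x^\top\ba$ and $\wt m(\x)=\x^\top\wt\ba$ on $N$, with $\bd=\wt\ba-\ba\ne\mathbf 0$.

\medskip
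\emph{Step 2: along the hyperplanes, $L$ is proportional to $\x^\top\bd$.} By \eqref{sys}, for $\x\in N$,
\[
L(\x^\top\bb(u)|\x)=\x^\top\bl(u),\qquad \bb(u)=\ba-u\bl(u),
\]
where $\bl(u)=(\ba-\bb(u))/u$. If $u_*<0$, then $\bl$ extends continuously to $u=0$, because the left side of the first equation is continuous in $u$. Define $\wt\bl(v)$ in the same way. The set
\[
\mathcal I=\{u>u_*:\ \x^\top\bb(u)<\x^\top\wt\bb_*\text{ for some }\x\in N\}
\]
is an interval $(u_1,\infty)$. For $u$ and $\x$ as in this definition, \eqref{lev} gives
\begin{equation}\label{meet}
\x^\top\wt\bb(v)=\x^\top\bb(u)\quad\text{and}\quad \x^\top\wt\bl(v)=\x^\top\bl(u),\qquad\text{where } v=u+\frac{\x^\top\bd}{\x^\top\bl(u)} .
\end{equation}
We show that $\bl(u)\in\R\bd$ for all $u\in\mathcal I$. Otherwise there is $\bz$ orthogonal to $\bd$ for which the open set $\{u\in\mathcal I:\bz^\top\bl(u)\ne0\}$ is nonempty. Let $\mathcal J$ be one of its components. On $\mathcal J$ put $\alpha=1/\bz^\top\bl$ and $\bg=\alpha\bl$.

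Fix $\bar u\in\mathcal J$, and a ball $N'\subset N$ on which $\x^\top\bb(u)<\x^\top\wt\bb_*$ for all $u$ near $\bar u$. The vectors $\bd$ and $\bl(\bar u)$ are linearly independent, so $\x^\top\bd/\x^\top\bl(\bar u)$ is not constant on $N'$. By the intermediate value theorem, there are open intervals $U$ and $V$, with $\bar u\in U\subset\mathcal J$, such that for each $(u,v)\in U\times V$ some point of $N'$ is orthogonal to $\bd-(v-u)\bl(u)$. The positive multiples of points of $N'$ form an open subset of $\R^p$. Hence the points of $N'$ orthogonal to this nonzero vector span its orthogonal complement. They all satisfy \eqref{meet}, so for some scalar $\lambda=\lambda(u,v)$,
\begin{equation}\label{col}
\wt\bl(v)=\bl(u)+\lambda\{\bd-(v-u)\bl(u)\}.
\end{equation}

We have $\lambda(v-u)\ne1$. Otherwise $\wt\bl(v)=\bd/(v-u)$, and $y=\x^\top\wt\bb(v)$ satisfies $y+uL(y|\x)=\wt m(\x)-\x^\top\bd=m(\x)$ on $N$. This forces $\wt\bb(v)=\bb(u)$ and $\bl(u)=\wt\bl(v)\in\R\bd$, which is false on $\mathcal J$.

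Consequently $\bz^\top\wt\bl(v)=\{1-\lambda(v-u)\}\bz^\top\bl(u)\ne0$. Put $\wt\alpha=1/\bz^\top\wt\bl$, $\wt\bg=\wt\alpha\wt\bl$ and $\kappa(u,v)=\lambda\wt\alpha(v)$. Then \eqref{col} yields
\begin{equation}\label{two}
\wt\bg(v)=\bg(u)+\kappa(u,v)\bd,\qquad \wt\alpha(v)=\alpha(u)+\kappa(u,v)(v-u).
\end{equation}
Fix $v_1\neq v_2$ in $V$. By the first equation, $\kappa(u,v_1)-\kappa(u,v_2)$ is a constant $\kappa_0$. By the second,
\[
\wt\alpha(v_1)-\wt\alpha(v_2)=\kappa(u,v_1)(v_1-v_2)+\kappa_0(v_2-u).
\]
So $\kappa(\cdot,v_1)$ is affine on $U$, and \eqref{two} shows that $\bg$ and $\alpha$ are polynomials on $U$. As $\bar u$ was arbitrary and $\mathcal J$ is connected, they are polynomials on $\mathcal J$.

Since $\alpha\,\bz^\top\bl=1$, the function $\bz^\top\bl$ cannot tend to zero at a finite right endpoint of $\mathcal J$. So $\mathcal J$ is unbounded. For $\x\in N$, the function $L(\x^\top\bb(u)|\x)=\x^\top\bg(u)/\alpha(u)$ is then rational for large $u$, and it tends to zero as $u\to\infty$. It is therefore $O(1/u)$. By \eqref{sys}, $\x^\top\bb(u)$ stays bounded as $u\to\infty$, a contradiction.

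\medskip
\emph{Step 3: extension to all $\x$ and all levels.} For $u\in\mathcal I$, write $\bl(u)=c(u)\bd$ with $c(u)\ne0$, and put $v(u)=u+1/c(u)$. Then \eqref{meet} holds with $v=v(u)$ on an open set of points $\x$, so
\[
\wt\bb(v(u))=\bb(u)=\ba-uc(u)\bd .
\]
Now let $\x$ be any point of $\cX$. Subtracting the equations \eqref{sys} of the two systems gives $L(\x^\top\bb(u)|\x)=c(u)\{\wt m(\x)-m(\x)\}$. Substituting this in \eqref{sys}, we get
\[
m(\x)-\x^\top\ba=uc(u)\big\{\wt m(\x)-m(\x)-\x^\top\bd\big\}.
\]
The function $uc(u)$ is not constant, because $\bb$ is injective. Hence $m(\x)=\x^\top\ba$ and $\wt m(\x)=\x^\top\wt\ba$ on $\cX$.

Finally, suppose that $u_1>u_*$. The function $v(u)$ is increasing, so it has a limit $\bar v\ge\wt u_*$ as $u\downarrow u_1$. If $\bar v>\wt u_*$, then $\bb(u_1)=\wt\bb(\bar v)$, so $u_1\in\mathcal I$, which is false. If $\bar v=\wt u_*$, then $\bb(u_1)=\wt\bb_*$, so $\max_\x\x^\top\bb(u_1)=B$, contrary to \eqref{sys}. Therefore $\mathcal I=(u_*,\infty)$. \fin

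The parametric rate rests on the following linearized form of Lemma~\ref{l2}.

\begin{lemma}\label{l3}
Assume (A1), (A2) and (A4). Let $\bt:(u_B,\infty)\to\R^p$ be continuous, and suppose that $\chi(\x)=k_u(\x)\,\x^\top\bt(u)$ does not depend on $u$. If $\chi\not\equiv0$, then the law is of location-scale type.
\end{lemma}

\noindent\textbf{Proof.} Since $k_u>0$, we have $\bt(u)\neq\mathbf 0$ for every $u$. The set $\cX_0=\{\chi\ne0\}=\{\x\in\cX:\x^\top\bt(u)\ne0\}$ is open and dense in $\cX$. By \eqref{sys} and \eqref{der},
\begin{equation}\label{ode}
\mu(\x)-\x^\top\be(u)=-u\,k_u(\x)\,\x^\top\be'(u).
\end{equation}
Hence, on $\cX_0$,
\[
f_u(\x):=\frac{\mu(\x)-\x^\top\be(u)}{\chi(\x)}=-u\,\frac{\x^\top\be'(u)}{\x^\top\bt(u)} .
\]
The first expression shows that all the $f_u$ lie in one space of dimension at most $p+1$.

Take an open interval of levels that does not contain $0$. We show that $\bt$ has a fixed direction on some subinterval. Suppose first that $\be'(u)$ is parallel to $\bt(u)$ on the whole interval. Then each $f_u$ is constant, and $\x^\top\{\be(u_2)-\be(u_1)\}=(f_{u_1}-f_{u_2})\chi(\x)$. All increments of $\be$ are thus parallel, so $\be'$ and $\bt$ have a fixed direction.

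In the other case, $\be'(u)$ and $\bt(u)$ are linearly independent on a subinterval. Nonconstant ratios of linear forms with pairwise nonproportional denominators are linearly independent. To see this, extend a linear relation between them to $\R^p$ by homogeneity and analyticity, multiply it by one denominator, and evaluate at a generic zero of that denominator. So $\bt$ takes at most $p+1$ directions on the subinterval, and only one by continuity.

On such a subinterval, $k_u(\x)=s(u)\kappa(\x)$ on $\cX_0$, for some nonvanishing scalar functions $s$ and $\kappa$. With $\bg(u)=-us(u)\be'(u)$, equation \eqref{ode} gives
\[
\x^\top\{\be(u_2)-\be(u_1)\}=\kappa(\x)\,\x^\top\{\bg(u_1)-\bg(u_2)\},
\]
and the left side does not vanish when $u_1\ne u_2$. Suppose that $\kappa$ is not constant. Its representation as a ratio of two linear forms is then unique up to a common factor. So all increments of $\be$ lie on one line $\R\bd$, while those of $\bg$ do not lie on it. This is impossible, since $\bg(u)$ is a multiple of $\be'(u)\in\R\bd$.

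Thus $k_u$, and with it $F(\x^\top\be(u)|\x)$, is constant in $\x$ for a dense set of levels. By continuity this holds at every level, and Lemma~\ref{l1} concludes the proof. \fin

\noindent\textbf{Proof of Theorem \ref{th1}.} Lemma~\ref{l1} states that (iii) and (iv) are equivalent. Equivalent laws define linear systems for the same function $L$. If their conditional means differ, Lemma~\ref{l2} shows that \eqref{ls} holds and that the difference of the means is a multiple of $\x^\top\sg$. So (iv) implies (i), and under \eqref{ls} the means of equivalent laws have the stated form. By \eqref{basic}, (i) implies (ii).

Now assume \eqref{ls}, with $\sg$ and $c$ as in Lemma~\ref{l1}. The function $q(\x)=\E[(T-B)_+\mid\X=\x]$ is positive and continuous. For $\lambda>0$, put
\[
\wt T=T+\lambda\,\frac{\X^\top\sg}{q(\X)}\,(T-B)_+ .
\]
Replacing $T$ by $\wt T$ leaves the observations unchanged and preserves (A1)--(A3). The new conditional mean is $\x^\top(\ba+\lambda\sg)$. For $u>u_B$ and $v(u)=u+\lambda/c(u)$,
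\[
\x^\top\be(u)+v(u)L(\x^\top\be(u)|\x)=\x^\top(\ba+\lambda\sg).
\]
So $\x^\top\be(u)$ is the expectile of $\wt T$ at level $v(u)$. The function $c$ is continuous and decreasing, with a finite positive limit at $u_B$. Hence $v$ maps $(u_B,\infty)$ increasingly onto an interval $(v_B,\infty)$. By continuity, the expectile of $\wt T$ at level $v_B$ reaches $B$. The visible levels of $\wt T$ are thus exactly those in $(v_B,\infty)$, and $\wt T$ satisfies (A4).

Finally, $\wt T\ge T$, and the inequality is strict with positive conditional probability. Every conditional expectile of $\wt T$ is therefore strictly larger than that of $T$. This proves the remaining assertions, and shows that (ii) implies (iv). \fin

\noindent\textbf{Proof of Corollary \ref{cor}.} Suppose that two equivalent laws of the class have means $\x^\top\ba$ and $\x^\top(\ba+\sg)$, with $\sg\ne\mathbf 0$. These means are distinct on every closed ball of $\cX$. Apply Lemma~\ref{l2} with $\cX$ replaced by such a ball. It gives $\be(u)=\ba-s(u)\sg$ at every level for which $\x^\top\be(u)<B$ at some point of $\cX$, since such a level is visible on some ball. Expectiles are strictly monotone in the level, so $s$ is strictly monotone and we may take $\x^\top\sg>0$. By \eqref{basic} and continuity at $u=0$, $L(\x^\top\be(u)|\x)=c(u)\x^\top\sg$ for a scalar function $c$. Thus, for some function $L_0$,
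\[
L(y|\x)=\x^\top\sg\;L_0\Big(\frac{y-\x^\top\ba}{\x^\top\sg}\Big)\qquad\text{for all }y<B .
\]
Differentiating in $y$ gives the stated form of $F$.

Conversely, suppose that $F$ has this form. It involves $F_0$ only to the left of $z_B=\max_\x(B-\x^\top\ba)/\x^\top\sg$, and $F_0(z_B-)<1$ by (A2). Each completion of $F_0$ to a continuous distribution function with finite mean gives an equivalent law whose expectiles are all linear. The means of these completions are unbounded. \fin

\noindent\textbf{Proof of Theorem \ref{th2}.} We index levels by $\tau$ again. The letter $c$ denotes constants that depend neither on $n$ nor on $\tau$. All vectors $\et$ are taken in the compact set $\mathcal E=\{\eta_1\ge0,\ \|\et\|\le\|\et^0\|+1\}$. Note that $\eta^0_1>0$.

\medskip
\emph{Step 1: preliminary bounds.} Let $\varepsilon_n$ be the supremum of $|(\Pn-P)f|$ over the functions
\[
X_jX_k\ind_{\mathbf Z\le\mathbf s}\ind_{T_B<\X^\top\bb},\qquad X_jT_B\ind_{\mathbf Z\le\mathbf s}\ind_{T_B<\X^\top\bb},\qquad j,k\le p,\ \mathbf s\in\R^{p-1},\ \bb\in\R^p .
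\]
Then $\varepsilon_n=O_\PP(n^{-1/2})$. Indeed, replacing $\wh G_n$ by $G$ changes $\Pn f$ by $O_\PP(n^{-1/2})$ uniformly in $f$. What remains is an empirical process indexed by finitely many square integrable functions multiplied by the indicators of a Vapnik--Chervonenkis class, and such a class is Donsker \citep[Sections 2.5--2.6]{VW96}.

Write $\phi=\phi(\X)$. We have
\[
r_\tau(\bb)=(1+u\ind_{T_B<\X^\top\bb})(\X^\top\bb-T_B),
\]
and the increments of $r_\tau$ are integrals of $(1+u\ind_{T_B<\X^\top\bb})\X$ along segments. Since $1+|u|\le K_\tau$, it follows that
\begin{equation}\label{emp}
\begin{split}
\|(\Pn-P)[\phi\,r_\tau(\bb)]\|&\le cK_\tau(1+\|\bb\|)\varepsilon_n,\\
\|(\Pn-P)[\phi\,\{r_\tau(\bb_1)-r_\tau(\bb_2)\}]\|&\le cK_\tau\|\bb_1-\bb_2\|\varepsilon_n .
\end{split}
\end{equation}
The same bounds hold with $\X$ in place of $\phi$.

From now on we work on an event of probability tending to one on which $\varepsilon_n\le1$ and $\Pn[\X\X^\top]\ge P[\X\X^\top]/2$. As a function of $\X^\top\bb$, the residual $r_\tau$ has slopes between $1-\tau$ and $K_\tau$. So the maps $\bb\mapsto P[\X r_\tau(\bb)]$ and $\bb\mapsto\Pn[\X r_\tau(\bb)]$ are gradients of strongly convex functions. They are bijections of $\R^p$, and their inverses are Lipschitz with constant $c/(1-\tau)$. The second inverse is $\wh\bb_\tau$. We call the first one $\bb_\tau$, and set
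\[
h_\tau(\et)=P[\phi\,r_\tau(\bb_\tau(\et))],\qquad w_\tau(\et)=\min\Big\{1,\inf_{0<t\le\tau,\ \x\in\cX}\big(B-\x^\top\bb_t(\et)\big)_+\Big\}.
\]
The functions $\bb_\tau(\et)$ and $h_\tau(\et)$ are continuous in $(\tau,\et)$, and $\|\bb_\tau(\et)\|\le cK_\tau^2$ on $\mathcal E$. The maps $\bb\mapsto P[\phi\,r_\tau(\bb)]$ and $\bb\mapsto\Pn[\phi\,r_\tau(\bb)]$ are Lipschitz with constant $cK_\tau$. Together with \eqref{emp}, this gives, for $\et,\bar\et\in\mathcal E$,
\begin{equation}\label{dom}
\|\wh\bb_\tau(\et)-\bb_\tau(\bar\et)\|+\|\wh h_\tau(\et)-h_\tau(\bar\et)\|\le cK_\tau^5\big(\|\et-\bar\et\|+\varepsilon_n\big),\qquad\|\wh h_\tau(\et)\|\le cK_\tau^5 .
\end{equation}
Every power of $K_\tau$ is $\nu$-integrable.

By \eqref{mom}, $\bb_t(\et^0)=\be(t)$ for $t<\tau_B$. Hence $\|\bb_t(\et)-\be(t)\|\le c$ for small $t$, and
\begin{equation}\label{low}
\max_{\x\in\cX}\x^\top\bb_t(\et)\to-\infty\quad\text{as }t\to0,\ \text{uniformly in }\et\in\mathcal E .
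\end{equation}
Fix $\tau$. The function $w_\tau$ is Lipschitz in $\et$ with constant $c/(1-\tau)$. Since $\varepsilon_n(\log n)^5\to0$ in probability, \eqref{dom} and \eqref{low} show that $\wh w_\tau\to w_\tau$ uniformly on $\mathcal E$, in probability. Define $Q$ like $Q_n$, with $w$ and $h$ in place of $\wh w$ and $\wh h$. By dominated convergence, $Q$ is continuous and $\sup_{\mathcal E}|Q_n-Q|\to0$ in probability.

\medskip
\emph{Step 2: $\et^0$ is the only zero of $Q$ in $\mathcal E$.} By continuity, $\max_\x\x^\top\bb_{\tau_B}(\et^0)=B$. So $w_\tau(\et^0)>0$ exactly when $\tau<\tau_B$, and \eqref{mom} gives $Q(\et^0)=0$.

Conversely, let $Q(\et)=0$. By \eqref{low} and continuity, $\{\tau:w_\tau(\et)>0\}$ is an interval $(0,\tau_*)$ with $0<\tau_*\le1$. On this interval $h_\tau(\et)$ is constant in $\tau$. A finite signed measure is determined by its distribution function, so a continuous function $f$ with $\E[\phi f(\X)]=0$ vanishes on $\cX$. Hence
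\[
m(\x)=\x^\top\bb_\tau(\et)+uL(\x^\top\bb_\tau(\et)|\x)=\E[r_\tau(\bb_\tau(\et))+T_B\mid\X=\x]
\]
does not depend on $\tau\in(0,\tau_*)$.

To obtain a linear system, we must check that the supremum of $\x^\top\bb_\tau(\et)$ over $\x\in\cX$ and $\tau<\tau_*$ is $B$. If $\tau_*<1$, this follows from continuity. If $\tau_*=1$, we use $Pr_\tau(\bb_\tau(\et))=\eta_1\ge0$, which gives
\[
\PP[T>B]\,\big(B-\max_\x\x^\top\bb_\tau(\et)\big)\le P(T_B-\X^\top\bb_\tau(\et))_+\le(1+u)P(\X^\top\bb_\tau(\et)-T_B)_+ .
\]
The right side is at most $(1+u)P(B-T_B)$, which tends to zero as $\tau\to1$. So we have a linear system in both cases. The law is not of location-scale type, and Lemma~\ref{l2} yields $m=\mu$. Therefore $\et=\E[\X\{m(\X)-T_B\}]=\et^0$.

\medskip
\emph{Step 3: local expansion.} Let $\mathcal H$ be the Hilbert space of $L^2(S)$-valued functions of $(\tau,\tau')$ that are square integrable for $\nu\otimes\nu$. Then $Q_n=\|H_n\|^2$, where $H_n=\wh w_\tau^2\wh w_{\tau'}^2(\wh h_\tau-\wh h_{\tau'})\in\mathcal H$. For $\tau<\tau_B$, let
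\[
D_\tau=\E[k_\tau(\X)\,\phi\,\X^\top]\,\bJ_\tau^{-1},
\]
a linear map from $\R^p$ to $L^2(S)$ of norm at most $cK_\tau^2$. Write $w_\tau=w_\tau(\et^0)$. Define a linear map $\Gamma:\R^p\to\mathcal H$ and an $\mathcal H$-valued function $\zeta$ of $(T_B,\X)$ by
\[
\Gamma=w_\tau^2w_{\tau'}^2(D_\tau-D_{\tau'}),\qquad
\zeta=w_\tau^2w_{\tau'}^2\big\{(\phi-D_\tau\X)r^0_\tau-(\phi-D_{\tau'}\X)r^0_{\tau'}\big\},
\]
both being zero unless $\tau,\tau'<\tau_B$. We have $\|\zeta\|\le c(1+|T_B|)$ and, by \eqref{emp}, $\|(\Pn-P)\zeta\|\le c\varepsilon_n$.

Let $\et_n$ be any random sequence tending to $\et^0$ in probability, and put $d_n=\|\et_n-\et^0\|+\varepsilon_n+n^{-1/2}$. We claim that, in $\mathcal H$,
\begin{equation}\label{exp}
H_n(\et_n)=\Gamma(\et_n-\et^0)+(\Pn-P)\zeta+o_\PP(d_n).
\end{equation}
Fix $\tau<\tau_B$. By (A2), the maps $P[\X r_\tau(\bb)]$ and $P[\phi\,r_\tau(\bb)]$ are differentiable at $\be(\tau)$, with derivatives $\bJ_\tau$ and $D_\tau\bJ_\tau$. We combine this with \eqref{emp}, \eqref{dom} and the equation $\Pn[\X r_\tau(\wh\bb_\tau(\et_n))]=\et_n$, and obtain
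\begin{align}
\wh\bb_\tau(\et_n)-\be(\tau)&=\bJ_\tau^{-1}\big\{\et_n-\et^0-(\Pn-P)[\X r_\tau^0]\big\}+o_\PP(d_n),\label{bexp}\\
\wh h_\tau(\et_n)-h_\tau(\et^0)&=D_\tau(\et_n-\et^0)+(\Pn-P)[(\phi-D_\tau\X)r^0_\tau]+o_\PP(d_n).\nonumber
\end{align}
Here $h_\tau(\et^0)$ does not depend on $\tau$, and $\wh w_\tau(\et_n)\to w_\tau$ in probability. So \eqref{exp} holds at each pair of visible levels.

If $\tau\ge\tau_B$ and $n$ is large, then $\wh w_\tau(\et_n)\le(B-\max_\x\x^\top\wh\bb_{\tau_B}(\et_n))_+\le cd_n$ by \eqref{dom}. The weight is squared in $H_n$, so \eqref{exp} holds at all other pairs too. In both cases the remainder divided by $d_n$ is bounded by $c(K_\tau^5+K_{\tau'}^5)$. Dominated convergence proves \eqref{exp}.

The map $\Gamma$ is injective. Indeed, if $\Gamma\bz=0$, then $D_\tau\bz$ is constant on $(0,\tau_B)$, by continuity in $\tau$. As in Step 2, the function $k_\tau(\x)\,\x^\top\bJ_\tau^{-1}\bz$ does not depend on $\tau$. By Lemma~\ref{l3} it vanishes, so $\bz=\mathbf 0$. With $\Gamma^*$ the adjoint of $\Gamma$, we can therefore define
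\begin{equation}\label{psi}
\bpsi=-(\Gamma^*\Gamma)^{-1}\Gamma^*\zeta .
\end{equation}

\emph{Step 4: conclusion.} Taking $\et_n=\et^0$ in \eqref{exp} gives $Q_n(\et^0)=O_\PP(n^{-1})$. Hence, with probability tending to one, $R_n\le\|\et^0\|$ and $\wh\et_n\in\mathcal E$. By Steps 1 and 2, any random sequence in $\mathcal E$ along which $Q_n$ tends to zero in probability converges in probability to $\et^0$. This gives first $R_n\to\|\et^0\|$. A fixed neighborhood of $\et^0$ thus lies in the minimization set with probability tending to one. It then gives $\wh\et_n\to\et^0$.

Now $\|H_n(\wh\et_n)\|\le\|H_n(\et^0)\|=O_\PP(n^{-1/2})$. By \eqref{exp} and the injectivity of $\Gamma$, we get $\wh\et_n-\et^0=O_\PP(n^{-1/2})$. The vector $\et_n^\circ=\et^0+(\Pn-P)\bpsi$ minimizes $\|\Gamma(\et-\et^0)+(\Pn-P)\zeta\|^2$ over $\R^p$. By Pythagoras' theorem and \eqref{exp},
\[
\|\Gamma(\wh\et_n-\et_n^\circ)\|^2=Q_n(\wh\et_n)-Q_n(\et_n^\circ)+o_\PP(n^{-1})\le o_\PP(n^{-1}).
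\]
This proves (i). Statement (ii) follows from (i), \eqref{km} and $\E[T]=PT_B+\eta_1^0$. Statement (iii) follows from (i), \eqref{km} and \eqref{bexp}. The expansion \eqref{bexp} is also valid at $\tau=1/2$, visible or not, because $r_{1/2}$ is affine in $\bb$ and $\bb_{1/2}(\et^0)=\be(1/2)$. \fin

\noindent\textbf{Proof of Theorem \ref{th3}.} Write $\be=\be(\tau)$ and $\mathbf U_n(\bb)=\Pn[\X r_\tau(\bb)]-\wh\et_n$. The unpenalized part of the objective has gradient $2n\tau\mathbf U_n$. With probability tending to one, it is strongly convex with modulus at least a constant times $n$. By Theorem~\ref{th2},
\[
\mathbf U_n(\be)=-(\Pn-P)[\bpsi-\X r_\tau^0]+o_\PP(n^{-1/2})=O_\PP(n^{-1/2}),
\]
and $\wh\omega_{n,j}=O_\PP(1)$ for $j\in\cA$. We compare the objective at $\wh\be_n$ and at $\be$, and drop the nonnegative penalty terms with $j\notin\cA$. This gives
\[
n\|\wh\be_n-\be\|^2\le O_\PP(n^{1/2}+\lambda_n)\,\|\wh\be_n-\be\| .
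\]
So $\wh\be_n-\be=O_\PP(n^{-1/2})$. By \eqref{emp},
\begin{equation}\label{U}
\mathbf U_n(\wh\be_n)=\mathbf U_n(\be)+\bJ_\tau(\wh\be_n-\be)+o_\PP(n^{-1/2})=O_\PP(n^{-1/2}).
\end{equation}
If $\wh\beta_{n,j}\neq0$, optimality requires
\begin{equation}\label{kkt}
2\tau n^{1/2}|U_{n,j}(\wh\be_n)|=n^{-1/2}\lambda_n\wh\omega_{n,j}.
\end{equation}
For $j\notin\cA$, the right side equals $n^{(\gamma-1)/2}\lambda_n|n^{1/2}\wt\beta_{n,j}(\tau)|^{-\gamma}$ and tends to infinity in probability, while the left side is $O_\PP(1)$. So $\wh\beta_{n,j}=0$ with probability tending to one. Together with consistency, this proves (i).

For $j\in\cA$, the right side of \eqref{kkt} tends to zero in probability. By (i) and \eqref{U}, we then have $\bJ_{\tau,\cA}(\wh\be_n-\be)_\cA=-\mathbf U_n(\be)_\cA+o_\PP(n^{-1/2})$. Statement (ii) follows from \eqref{km}. \fin

\noindent\textbf{Proof of Proposition \ref{pr}.} We have $\vartheta_\lambda(y)=e^y\{1-\lambda/(\lambda-y)\}$, and $\lambda-y\ge4$ for $y\le B$. Differentiation shows that both $\vartheta'_\lambda(y)$ and $\vartheta''_\lambda(y)$ lie in $[(1-\lambda/2)e^y,e^y]$. Thus \eqref{ex} defines, for $y\le B$, the distribution function
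\[
F(y|\x)=(-y-1)e^y+\Delta x_2\vartheta'_\lambda(y)\in(0,4e^{-4}],
\]
with density $(-y-2)e^y+\Delta x_2\vartheta''_\lambda(y)\ge e^y$. Since $\mu(\x)-B+L(B|\x)>0$, the exponential tail can be chosen to give the mean $\mu(\x)$. So (A2) holds.

The identity $L(y|\x)=\vartheta_\lambda(y)\{\mu(\x)-y\}$ shows that the visible expectiles solve $\vartheta_\lambda(y)=1/u$. They are constant in $\x$, so (A4) holds. The function $F(y|\x)$ depends on $x_2$, so by Lemma~\ref{l1} the law is not of location-scale type.

The $\chi^2$ divergence between the laws of $(T_B,\X)$ under $P_{\Delta,\lambda}$ and $P_{\Delta,0}$ is at most
\[
\int_{-\infty}^{-4}\frac{(\Delta\lambda e^y/2)^2}{e^y}\,dy+\frac{(\Delta\lambda e^{-4}/2)^2}{1-4e^{-4}}\le\frac{\Delta^2\lambda^2}{200}.
\]
The observations are obtained from $(T_B,\X)$ by the same Markov kernel under both laws. Take $\lambda=\min\{1,\Delta^{-1}n^{-1/2}\}$. The Kullback--Leibler divergence between the two observed samples is then at most $1/200$. By Pinsker's inequality, their total variation distance is at most $1/20$. The two values of $\E[T]$ differ by $\lambda$, so the probabilities of an error of at least $\lambda/2$ under the two laws add up to at least $19/20$. One of them is at least $2/5$. \fin

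\end{document}
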